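# Zero-Error Concentration and Error Exponents for the Conversion of Unknown Mixed Qubit States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copies of a qubit state with unknown Bloch direction and known purity level $\lambda$ can be converted into copies with purity level $\mu$, with vanishing error, up to a linear rate set by the right-logarithmic-derivative (RLD) Fisher information. Existing bounds on the error decay roughly as $N^{-1/2}$ in the number $N$ of inputs. For $0<\lambda,\mu<1$, we show that the optimal trace-distance error is exponentially small at every rate below the optimum. Moreover, concentration ($\mu>\lambda$) is possible at a linear rate with no error at all, and we determine the optimal zero-error rate. For $\lambda=1/2$ and $\mu=2/3$ it is about $0.3737$, against $0.375$ with vanishing error. At every rate strictly between these two thresholds we find the exact error exponent. For dilution, measure-and-prepare conversion and wrong-way conversion, we find the exact exponent on an interval of rates just below the optimum.

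---

What does it cost to prepare a quantum state exactly? Resource theories usually tolerate an error that tends to zero, and then count outputs per input. This count does not say how fast the error can vanish, or whether any error is needed.

We study these questions for the states $\rho_\lambda(\hat n)=(\mathbb I+\lambda\,\hat n\cdot\vec\sigma)/2$ with unknown direction $\hat n$. Throughout, the input and output purity levels $\lambda,\mu\in(0,1)$ are known. For a rate $R>0$, put $M=\lfloor RN\rfloor$ and
$$
\varepsilon_N(R)=\min_{\mathcal E}\max_{\hat n}\ \tfrac12\big\|\mathcal E(\rho_\lambda(\hat n)^{\otimes N})-\rho_\mu(\hat n)^{\otimes M}\big\|_1 ,
$$
where $\mathcal E$ ranges over quantum channels. Kazi and Marvian [1] considered four versions of this task: *concentration* ($\mu>\lambda$), *dilution* ($\mu<\lambda$), *measure-and-prepare conversion*, where $\mathcal E$ must have that form, and *wrong-way conversion*, where the target points along $-\hat n$. They showed that the largest rate $R^*$ with $\varepsilon_N\to0$ is a ratio of the RLD eigenvalues $a(\lambda)=\lambda^2/(1-\lambda)$ and $b(\lambda)=\lambda^2/(1+\lambda)$; see Table I.

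| Task | $R^*$ | $c=\lambda/(\mu R^*)$ | $\vartheta$ |
|---|---|---|---|
| Concentration | $a(\lambda)/a(\mu)$ | $\frac{\mu(1-\lambda)}{\lambda(1-\mu)}$ | $\frac{1+\lambda}{1+\mu}$ |
| Dilution | $b(\lambda)/b(\mu)$ | $\frac{\mu(1+\lambda)}{\lambda(1+\mu)}$ | $\frac{1-\lambda}{1-\mu}$ |
| Measure-and-prepare, wrong-way | $b(\lambda)/a(\mu)$ | $\frac{\mu(1+\lambda)}{\lambda(1-\mu)}$ | $\frac{1-\lambda}{1+\mu}$ |

*Table I. The rates of Ref. [1] and two constants used below. In every row, $\vartheta=R^*\mu^2(1-\lambda^2)/[\lambda^2(1-\mu^2)]<1$.*

Bowles, Guţă and Adesso [2] had earlier found the same concentration rate in a model where the purity is also unknown, together with the limiting error above that rate. Yamaguchi and Tajima [3] determined the vanishing-error rate for arbitrary finite-dimensional states and compact Lie groups. Fei and Wang [4] computed the limiting fidelity of cloning generic mixed states. The error bounds proved in Refs. [1, 3] are $O(N^{-1/2+\eta})$ for every $\eta>0$. Superbroadcasting [5] can give exactly the right single-qubit marginals, but its outputs are correlated (see also Ref. [6]). Two questions remain.

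*Question 1:* Can a deterministic channel produce exactly independent, purer copies at a linear rate? If so, what is the best rate?

*Question 2:* When some error is unavoidable at a rate $R<R^*$, how fast can it decay?

In this Letter we answer Question 1. We answer Question 2 for concentration at all rates strictly between the zero-error rate and $R^*$, and for the other tasks at rates near $R^*$.

*Zero-error concentration.* Let $\Lambda_\lambda(t)=\ln(\cosh t+\lambda\sinh t)$.

**Theorem 1 (zero-error rate).** *Let $0<\lambda<\mu<1$, let $c$ be as in Table I, and put*
$$
R_0=\inf_{t>0}\frac{\Lambda_\lambda(t)}{\Lambda_\mu(ct)} .\tag{1}
$$
*Then $0<R_0<R^*$. If $R<R_0$, then $\varepsilon_N(R)=0$ for all large $N$. If $R>R_0$, then $\varepsilon_N(R)>0$ for all large $N$.*

Equivalently, $R_0=\inf_{r>0}a_r(\lambda)/a_r(\mu)$ with $a_r(\lambda)=r^{-1}\Lambda_\lambda\big(r\lambda/(1-\lambda)\big)$. Since $a_r\to a$ as $r\to0$, exact concentration is governed by a one-parameter deformation of the larger RLD eigenvalue. For $\lambda=1/2$ and $\mu=2/3$, numerical evaluation of Eq. (1) gives $R_0\approx0.3737$, while $R^*=0.375$.

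Exact dilution, by contrast, is possible if and only if $M\le N$. Depolarizing and discarding qubits achieves this. Conversely, along a great circle of directions, the output of any channel is a trigonometric polynomial of degree at most $N$, whereas the target has degree $M$. This is the familiar obstruction to cloning without correlations; compare Ref. [6].

*Error exponents.* For $y\in[0,1]$ let
$$
I_\lambda(y)=\frac{1+y}2\ln\frac{1+y}{1+\lambda}+\frac{1-y}2\ln\frac{1-y}{1-\lambda},
$$
and let $I_\lambda(y)=\infty$ for $y>1$. For $R<R^*$ define
$$
x_R=\inf\{x\in[\mu,1]:\ cRx>\lambda,\ \ I_\lambda(cRx)>R\,I_\mu(x)\},\qquad E(R)=R\,I_\mu(x_R),\tag{2}
$$
with $E(R)=\infty$ if the set is empty.

**Theorem 2 (error exponent).** *Let $0<\lambda,\mu<1$, and consider any of the four tasks.*

*(a) For every $0<R<R^*$,*
$$
0<\liminf_{N\to\infty}-\tfrac1N\ln\varepsilon_N(R)\le\limsup_{N\to\infty}-\tfrac1N\ln\varepsilon_N(R)\le E(R).
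$$

*(b) There is $R_c<R^*$ such that $\varepsilon_N(R)=e^{-NE(R)+o(N)}$, with $E(R)<\infty$, whenever $R_c<R<R^*$. For concentration one can take $R_c=R_0$.*

*(c) As $R\uparrow R^*$,*
$$
E(R)\sim\frac{\mu^2\,(R^*-R)^2}{2R^*(1-\mu^2)(1-\sqrt\vartheta)^2}.
$$

*Upper bound on the exponent.* Schur sampling [7] reduces the input to a spin Gibbs state on a random number $m$ of symmetric qubits, and reduces the target to one on $k$ symmetric qubits. Monotonicity of the RLD information can be applied separately for each $k$, and it forces $m\gtrsim ck$. The target has $k\approx xM$ with probability about $e^{-NRI_\mu(x)}$. Equation (2) locates the first $x$ at which a large enough $m$ is rarer than this.

*Optimal protocols.* We keep the three-step layout of Ref. [1] and replace its middle step.

**(i) Schur sampling.** Obtain $m$ and the state on $m$ symmetric qubits.

**(ii) Conversion between spins.** Choose $k$ at the same quantile of its distribution as $m$. Then convert the $m$-qubit Gibbs state into the $k$-qubit target.

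**(iii) Inverse Schur sampling.** Append singlets and permute the $M$ qubits at random.

Matching quantiles is a standard idea in the conversion of probability distributions and dichotomies, where factors of the form $1-\sqrt\vartheta$ also appear [8–10]. The new ingredient is the channel in step (ii). For concentration, we prove that one spin Gibbs state can be converted *exactly* into the other once $m$ is large and $m/k$ exceeds $c$ by any fixed margin. For the other tasks, a small relative margin $\delta$ gives error $e^{-\Omega(\delta k)}$.

*Conclusion.* Between large spin Gibbs states, exact concentration costs no more, to leading order, than approximate concentration. The gap between $R_0$ and $R^*$ comes from rare values of the total spin. We do not settle the boundary case $R=R_0$, or the exact exponents of the other three tasks far below $R^*$. We also make no claim that our channels have SWAP-test implementations like those of Ref. [1].

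---

# Supplementary Material

- Appendix A reduces the problem to the symmetric subspace.
- Appendix B collects the covariant maps that we use.
- Appendix C proves exact concentration for Schur-transformed states.
- Appendix D treats dilution and measure-and-prepare conversion of these states.
- Appendix E analyzes the full protocol.
- Appendix F proves the converse and completes both theorems.

## Appendix A: Reduction to the Symmetric Subspace

Twirling does not increase the worst-case error, and it preserves the measure-and-prepare form. We therefore use $\mathrm{SU}(2)$-covariant channels and fix $\hat n=\hat z$.

Time-reversing the prepared states turns a measure-and-prepare protocol into a wrong-way protocol with the same error. For the last row of Table I, it thus suffices to prove achievability for measure-and-prepare conversion and the converse for wrong-way conversion.

Let $\mathcal H_k$ be the symmetric subspace of $k$ qubits, and let $S_k(\lambda)$ be the restriction of $\rho_\lambda^{\otimes k}$ to it. Following Ref. [1], we call $\tau_k(\lambda)=S_k(\lambda)/\operatorname{Tr}S_k(\lambda)$ a *Schur-transformed state*. Put $\omega=\det\rho_\lambda=(1-\lambda^2)/4$.

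Schur sampling converts $\rho_\lambda^{\otimes N}$, covariantly and reversibly, into the ensemble of states $\tau_m(\lambda)$, for $0\le m\le N$ and $m\equiv N \pmod 2$, with probabilities [7, 11]
$$
p_N^\lambda(m)=\frac{2(m+1)}{N+m+2}\binom N{\frac{N-m}2}\omega^{\frac{N-m}2}\operatorname{Tr}S_m(\lambda)=e^{-NI_\lambda(m/N)+O(\ln N)}.\tag{A1}
$$
The estimate is uniform in $m$, by Stirling's formula.

We write $\tau\to\tau'$ if a covariant channel maps $\tau$ exactly to $\tau'$. By Schur's lemma, every covariant completely positive (CP) map on $\mathcal H_m$ is a nonnegative multiple of a channel. Hence $\tau_m(\lambda)\to\tau_k(\mu)$ whenever some covariant CP map sends $S_m(\lambda)$ to $S_k(\mu)$.

## Appendix B: Covariant Maps on the Symmetric Subspace

### B.1 Discarding and cloning

Regard $\mathcal H_k$ as the $k$-particle space of two bosonic modes $a_1,a_2$. Let $\hat DX=\sum_sa_sXa_s^\dagger$ and $\hat CX=\sum_sa_s^\dagger Xa_s$. On $\mathcal H_k$, the channel $D=\hat D/k$ discards one qubit, and $C=\hat C/(k+2)$ is Werner's $k\to k+1$ cloner [12].

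Let $LX=\sum_\alpha[J_\alpha,[J_\alpha,X]]$, where $J_\alpha$ are the spin operators. The map $L$ commutes with all covariant maps. It equals $\ell(\ell+1)$ on the spin-$\ell$ component $X^{(\ell)}$ of an operator $X$. The commutation relations give, on $\mathcal H_k$,
$$
\hat C\hat D=k(k+1)-L,\qquad \hat D\hat C=(k+1)(k+2)-L,\qquad DC=\frac{k\,CD+2}{k+2}.\tag{B1}
$$

**Lemma 3 (two identities).** *Write $S_k=S_k(\lambda)$ and $S_{-1}=0$. For $0<\lambda'<1$ and $t=(\lambda-\lambda')/(2\lambda')$,*
$$
S_k=DS_{k+1}+\omega\,CS_{k-1},\tag{B2}
$$
$$
S_k(\lambda')=\Big(\frac{\lambda'}\lambda\Big)^k\sum_{n=0}^k\binom{k+1}n t^n\,C^nS_{k-n}.\tag{B3}
$$

*Proof.* Put $c_\pm=(1\pm\lambda)/2$. On the number state $|n_1,n_2\rangle$, the two terms in Eq. (B2) equal $S_k$ times
$$
\frac{(n_1+1)c_++(n_2+1)c_-}{k+1}\quad\text{and}\quad\frac{n_1c_-+n_2c_+}{k+1}.
$$
These factors sum to one. For Eq. (B3), expand the tensor power of $\rho_{\lambda'}=(\lambda'/\lambda)(\rho_\lambda+t\mathbb I)$. The compression of $S_{k-n}\otimes\mathbb I^{\otimes n}$ to $\mathcal H_k$ is $\frac{k+1}{k+1-n}C^nS_{k-n}$. ∎

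**Lemma 4 (lowering the spin and the purity).** *If $k\le m$ and $0<\lambda'\le\lambda$, then $\tau_m(\lambda)\to\tau_k(\lambda')$.*

*Proof.* We construct covariant CP maps $G_k$ with $G_kS_{k+1}=S_k$, starting from $G_0=D$. Given $G_{k-1}$, Eq. (B2) reads $(1-\omega CG_{k-1})S_k=DS_{k+1}$. The map $\omega CG_{k-1}$ is a multiple of a channel, and taking traces shows that the multiple is less than one. So $G_k=\sum_{n\ge0}(\omega CG_{k-1})^nD$ converges and has the required property. Finally, $t\ge0$ in Eq. (B3), so $S_k(\lambda')$ is the image of $S_k$ under a covariant CP map. ∎

### B.2 Maps built from Jacobi polynomials

Fix an integer $\Delta\ge1$, and let
$$
P_i(y)=P_i^{(0,\Delta)}(2y-1)=\sum_r\binom ir\binom{\Delta+i}r(y-1)^ry^{i-r}=\sum_{n=0}^ip_{i,n}y^n .
$$
These Jacobi polynomials are orthogonal for $y^\Delta dy$ on $[0,1]$, and $P_i(1)=1$ [14]. The next lemma gives a convenient form of the known extremal covariant channels (see Ref. [13]).

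**Lemma 5 (Jacobi maps).** *For $0\le i\le k$, the following covariant map from $\mathcal H_{k+\Delta}$ to $\mathcal H_k$ is CP:*
$$
\sum_{n=0}^ip_{i,n}\Big[\frac{(k-n)!}{(k-i)!}\Big]^2\hat C^n\hat D^{\Delta+n}.\tag{B4}
$$
*Moreover, for $k\ge1$, the map $C^\Delta(1-L/L_0)$ is a channel on $\mathcal H_k$ whenever $L_0\ge k+k^2/(\Delta+2)$.*

*Proof.* Let $\xi\in\mathbb C^2$ be a standard complex Gaussian vector, and put
$$
K_\xi=(\xi_1a_2^\dagger-\xi_2a_1^\dagger)^i(\xi_1a_1+\xi_2a_2)^{\Delta+i}.
$$
We evaluate the CP map $X\mapsto\mathbb E\,K_\xi XK_\xi^\dagger$. Both factors are normally ordered. We may therefore replace $a,a^\dagger$ by commuting symbols $\alpha,\bar\alpha$ to the left of $X$, and by $\beta,\bar\beta$ to the right.

The Wick contractions of $\xi$ with $\bar\xi$ are $\mathsf d=\alpha\cdot\bar\beta$, $\mathsf c=\bar\alpha\cdot\beta$, and two mixed contractions. The product of the mixed ones is $-|\alpha_1\beta_2-\alpha_2\beta_1|^2=\mathsf{cd}-|\alpha|^2|\beta|^2$. Counting the pairings with $r$ mixed contractions of each type gives $i!(\Delta+i)!$ times
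$$
\mathsf d^\Delta\sum_r\binom ir\binom{\Delta+i}r(\mathsf{cd}-|\alpha|^2|\beta|^2)^r(\mathsf{cd})^{i-r}=\sum_np_{i,n}\,\mathsf c^n\mathsf d^{\Delta+n}(|\alpha|^2|\beta|^2)^{i-n}.
$$
The normally ordered operator with symbol $|\alpha|^{2(i-n)}$ equals $(k-n)!/(k-i)!$ on $\mathcal H_{k-n}$. This yields Eq. (B4).

For $i=1$, Eq. (B1) turns this map into $[k(k+\Delta+2)-(\Delta+2)L]\hat D^\Delta$. Take the adjoint, and add a nonnegative multiple of $C^\Delta$, to see that $C^\Delta(1-L/L_0)$ is CP. It preserves the trace because $\operatorname{Tr}LX=0$. ∎

## Appendix C: Exact Concentration of Schur-Transformed States

**Proposition 6 (exact concentration).** *Let $0<\lambda<\mu<1$ and $c'>c$. There is $m_0$ such that $\tau_m(\lambda)\to\tau_k(\mu)$ whenever $m\ge\max\{m_0,c'k\}$.*

We will remove a bounded number of qubits at a time, raising the purity by $O(1/k)$ at each step. A large-$k$ description of one step has small errors, so we first arrange a way to absorb them exactly.

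### C.1 A cone of power series

Let $\mathcal K(m,k)$ be the convex cone of operators on $\mathcal H_k$ that are images of $S_m(\lambda)$ under covariant CP maps. Let $\ell^1$ be the algebra of real power series $f=\sum f_nz^n$ with $\|f\|=\sum|f_n|<\infty$. Define operators on $\mathcal H_k$ by
$$
e_n=(\omega C)^nS_{k-n}\ \ (n\le k),\qquad e_n=0\ \ (n>k),\qquad f[k]=\sum_nf_ne_n .
$$
Suppose $m>k$ and $n\le k$. By Lemma 4 and Eq. (B2), the cone $\mathcal K(m,k)$ contains $e_n$ and $e_n-e_{n+1}=(\omega C)^nDS_{k-n+1}$. It therefore contains $S_k\pm e_n$. Hence
$$
f[k]+\eta S_k\in\mathcal K(m,k)\qquad\text{whenever }\eta\ge\|f\|.\tag{C1}
$$

Fix $\lambda_0\in(0,1)$, and put $\omega_0=(1-\lambda_0^2)/4$.

**Definition 7.** For $\Delta\ge1$, let $\mathcal A_\Delta$ be the set of $f\in\ell^1$ with the following property. For every $\eta>0$, we have $f[k]+\eta S_k\in\mathcal K(k+\Delta,k)$ for all sufficiently large $k$ and all $\lambda$ in a neighborhood of $\lambda_0$.

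By Eq. (C1), $\mathcal A_\Delta$ is a closed convex cone.

**Lemma 8 (elements of the cone).**

*(i) $z\mathcal A_\Delta\subset\mathcal A_\Delta$ and $(1-z)\mathcal A_\Delta\subset\mathcal A_{\Delta+1}$.*

*(ii) $z^a(1-z)^b\in\mathcal A_\Delta$ for integers $a,b\ge0$ with $b\le a+\Delta$.*

*(iii) $(1-z)^\Delta P_i\big(z(1-z)/\omega_0\big)\in\mathcal A_\Delta$ for every $i\ge0$.*

*Proof.* By definition, $\omega C(f[k-1])=(zf)[k]$. Iterating Eq. (B1) and then using Eq. (B2) gives, for $n\le k+1$,
$$
D(\omega C)^nS_{k+1-n}=\alpha_n(e_n-e_{n+1})+(1-\alpha_n)\,\omega e_{n-1},\qquad\alpha_n=\prod_{j=k+1-n}^k\frac j{j+2}.
$$
Here $\alpha_0=1$, $0\le\alpha_n\le1$, and $\alpha_n\to1$ for fixed $n$ as $k\to\infty$. Dominated convergence gives
$$
D(f[k+1])=\big((1-z)f+o(1)\big)[k],
$$
where $o(1)$ tends to zero in $\ell^1$, uniformly in $\lambda$. By Eq. (C1), such errors can be absorbed into $\eta S_k$.

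For (i), apply $\omega C$ to $f[k-1]+\eta S_{k-1}$, or $D$ to $f[k+1]+\eta S_{k+1}$, and use Lemma 4 and Eq. (C1). For (ii), note that $(\omega C)^aD^bS_{k-a+b}\in\mathcal K(k+\Delta,k)$. For (iii), the map (B4) divided by $k^{2i+\Delta}$ equals $\sum_np_{i,n}(1+O(1/k))\,C^nD^{\Delta+n}$. Apply it to $S_{k+\Delta}$. ∎

The main technical fact is the following. Its proof occupies Appendices C.3 and C.4.

**Lemma 9 (an exponential in the cone).** *Let $\lambda_0<\nu\le3\lambda_0$ and $s=\Delta/(1+\nu)$. For all sufficiently large $\Delta$, we have $e^{2s(1-z)}\in\mathcal A_\Delta$.*

### C.2 Proof of Proposition 6

Choose $\theta\in(0,1)$ with $c^{1/\theta}<c'$. Given $\lambda_0$, take $\nu$ close to $\lambda_0$ and $\Delta$ large, so that Lemma 9 applies and
$$
\sigma:=\frac{2\theta(\Delta+1)}{1+\lambda_0}\le2s .
$$
For $0\le r\le2s$, the series $e^{(2s-r)z}$ has nonnegative coefficients. So $e^{r(1-z)}\in\mathcal A_\Delta$ by Lemmas 8(i) and 9. Using Lemma 8(i) again,
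$$
e^{-\sigma z}-e^{-\sigma}=e^{-\sigma}\int_0^\sigma(1-z)e^{r(1-z)}dr\ \in\mathcal A_{\Delta+1}.\tag{C2}
$$

For a purity level $\lambda$ near $\lambda_0$, define $\lambda'$ by
$$
k^\theta\frac{\lambda'}{1-\lambda'}=(k+\Delta+1)^\theta\frac\lambda{1-\lambda}.
$$
By Eq. (B3), $S_k(\lambda')$ is a positive multiple of $(1+tz/\omega)^{k+1}[k]$. As $k\to\infty$ and $\lambda\to\lambda_0$, we have $kt/\omega\to-\sigma$, so this series tends to $e^{-\sigma z}$ in $\ell^1$. Thus
$$
S_k(\lambda')\ \propto\ \Big\{(e^{-\sigma z}-e^{-\sigma})[k]+\tfrac12e^{-\sigma}S_k\Big\}+\Big\{o(1)[k]+\tfrac12e^{-\sigma}S_k\Big\}.
$$
Both terms eventually lie in $\mathcal K(k+\Delta+1,k)$, by Eqs. (C2) and (C1). Hence the exact conversion $\tau_{k+\Delta+1}(\lambda)\to\tau_k(\lambda')$ holds for all large $k$ and all $\lambda$ in a neighborhood of $\lambda_0$.

Cover the interval between the initial and final purity levels by finitely many such neighborhoods. Starting from $\tau_m(\lambda)$, apply these steps until the purity is at least $\mu$. Each step conserves $j^\theta\lambda_j/(1-\lambda_j)$, where $j$ is the current number of qubits and $\lambda_j$ is the current purity level. So $j>mc^{-1/\theta}$ as long as $\lambda_j<\mu$, and every step is available when $m$ is large. The process ends with at least $mc^{-1/\theta}-O(1)\ge m/c'\ge k$ qubits. Lemma 4 completes the conversion. ∎

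### C.3 Positivity of a Jacobi expansion

For the rest of Appendix C, we write $\lambda,\omega$ for $\lambda_0,\omega_0$. We use the classical fact that a function holomorphic inside an ellipse with foci $0,1$ has a Jacobi series converging inside that ellipse [14, Theorem 9.1.1]. Its coefficients decay exponentially. For an entire function they decay faster than every exponential.

**Lemma 10 (nonnegative Jacobi coefficients).** *Let $\lambda<\nu\le3\lambda$, $s=\Delta/(1+\nu)$ and $v=\sqrt{1-4\omega y}$. For all sufficiently large $\Delta$, the expansion*
$$
F(y):=(1+v)^{-\Delta}e^{sv}=\sum_{i\ge0}F_iP_i(y)
$$
*has $F_i\ge0$ for every $i$.*

*Proof.* We derive a linear equation for the $F_i$ and apply a discrete maximum principle.

**Step 1: The equation.** Put $w=v^2\in[\lambda^2,1]$. The Jacobi operator
$$
\mathcal J=-(1-w)^{-\Delta}\,\partial_w\,(1-w)^{\Delta+1}(w-\lambda^2)\,\partial_w
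$$
satisfies $\mathcal JP_i=\chi_iP_i$, where $\chi_i=i(i+\Delta+1)$. Let $\mathcal T=(1-w)(w-\lambda^2)\partial_w$. Since $\Delta=s(1+\nu)$,
$$
(1-w)\frac{\partial_wF}F=\frac\Delta2-\frac{s(w+\nu)}{2v}.
$$
It follows that
$$
\frac{\mathcal TF}F=\frac\Delta2(w-\lambda^2)-\frac s2\Big[v^3+(\nu-\lambda^2)v-\frac{\nu\lambda^2}v\Big],
$$
$$
\frac{w\mathcal JF}F=\frac{s^2}4(w-\lambda^2)(w-\nu^2)-\frac{\Delta w}2+\frac s4\Big[3v^3+(\nu-\lambda^2)v+\frac{\nu\lambda^2}v\Big].
$$
Therefore $\mathcal MF=0$, where
$$
\mathcal M=w\mathcal J+\frac12\mathcal T-\frac{s^2}4(w-\lambda^2)(w-\nu^2)+\frac\Delta4(w+\lambda^2)-\frac s2\Big(v^3+\frac{\nu\lambda^2}v\Big).
$$
Define matrix elements by $\mathcal MP_j=\sum_i\mathcal M_{ij}P_i$, and likewise for other operators.

**Step 2: $\mathcal M_{ij}\le0$ for $i\ne j$.** Let $Y$ be the matrix of multiplication by $1-w=4\omega y$. By the three-term recurrence, $Y$ is tridiagonal with nonnegative entries, and
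$$
w_{ii}=\lambda^2+4\omega u_i,\qquad u_i=\frac{2\chi_i+\Delta}{(2i+\Delta)(2i+\Delta+2)}.
$$
Evaluation at $y=1$ shows that the column sums of $Y$ equal $4\omega<1$.

The expansion of $v^{-1}=(1-Y)^{-1/2}$ in powers of $Y$ has positive coefficients. The same is true of $v^3=(1-Y)^{3/2}$, except for its linear term $-\frac32Y$. Also,
$$
2\mathcal T=w\mathcal J-\mathcal Jw+(\Delta+2)w+\text{const},
$$
so $\mathcal T_{ij}=\frac12(\chi_j-\chi_i+\Delta+2)w_{ij}$ for $i\neq j$.

For $|i-j|\ge2$, every contribution to $\mathcal M_{ij}$ is therefore nonpositive. For $|i-j|=1$, we obtain $\mathcal M_{ij}\le-Y_{ij}Q_{ij}$, where
$$
Q_{ij}=\chi_j+\frac{\chi_j-\chi_i+\Delta+2}4+\frac{s^2}4\big[\nu^2-\lambda^2-4\omega(u_i+u_j)\big]+\frac{\Delta-3s}4 .
$$
Now $s\le\Delta$, $s^2u_i\le2\chi_i+\Delta$ and $\chi_i\le\chi_j+2j+\Delta+2$. With $4\omega=1-\lambda^2$, these give
$$
Q_{ij}\ge\Big(\lambda^2\chi_j-\frac{3j}2\Big)+\Big(\frac{s^2(\nu^2-\lambda^2)}4-\frac{3\Delta}2-1\Big).
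$$
For large $\Delta$, both terms are nonnegative for all $j$.

**Step 3: Column sums.** Evaluating $\mathcal MP_j$ at $y=1$, where $v=\lambda$, gives
$$
\sum_i\mathcal M_{ij}=\lambda^2\chi_j-\tfrac12s\lambda(1-\lambda)(\nu-\lambda).
$$
This is positive for $j\ge1$, because $\chi_j>s$ and $\nu-\lambda\le2\lambda$.

**Step 4: Maximum principle.** Let $\mathcal N=\{i:F_i<0\}$. Since $F>0$ on $[0,1]$, we have $0\notin\mathcal N$. Summing the equations indexed by $\mathcal N$ gives
$$
0=\sum_jF_j\sum_{i\in\mathcal N}\mathcal M_{ij}.
$$
The double sum converges absolutely, because $F_j$ decays exponentially and $\sum_i|\mathcal M_{ij}|=O(1+j^2)$. Terms with $j\notin\mathcal N$ are nonpositive by Step 2. For $j\in\mathcal N$, the inner sum is at least the full column sum, so the term is strictly negative. Hence $\mathcal N$ is empty. ∎

### C.4 Proof of Lemma 9

Put $y=z(1-z)/\omega$. Its inverse near zero is $z(y)=(1-v)/2$, a power series with nonnegative coefficients and radius of convergence $1/(4\omega)>1$. On this branch, $(1-z)^{-\Delta}e^{2s(1-z)}$ is a positive multiple of $F(y)$. However, the Jacobi series of $F$ need not converge in $\ell^1$ as a series in $z$. We therefore split off an entire part first.

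**Step 1: Reflection.** Define
$$
\Pi(z)=\sum_{j<\Delta}\frac{(2s)^j}{j!}(1-z)^{j-\Delta},\qquad\Theta(z)=\sum_{n\ge0}\frac{(2s)^{n+\Delta}}{(n+\Delta)!}z^n .
$$
Then $(1-z)^{-\Delta}e^{2s(1-z)}=A+B$, where
$$
A=\Theta(z)+\Theta(1-z),\qquad B=\Pi(z)-\Theta(z).
$$
The function $A$ is entire and invariant under $z\mapsto1-z$, so it is an entire function of $y$. By the gamma and beta integrals, the coefficient of $z^n$ in $B$ is
$$
\frac1{(\Delta-1)!\,n!}\int_0^\infty r^n\big[(2s+r)^{\Delta-1}e^{-r}-(2s-r)_+^{\Delta-1}\big]\,dr .
$$
We have $\ln\frac{2s+r}{2s-r}\ge r/s$ for $0\le r<2s$, and $s\le\Delta-1$ for large $\Delta$. So all these coefficients are nonnegative.

Let $B_T(y)$ be the degree-$T$ Taylor polynomial of $B(z(y))$. Its coefficients are nonnegative as well.

**Step 2: The remainder $B-B_T$.** Let $\mathcal P$ be the set of finite nonnegative combinations of terms $z^a(1-z)^b$ with $a\ge0$ and $-\Delta\le b\le a$. By Lemma 8(ii), $(1-z)^\Delta\mathcal P\subset\mathcal A_\Delta$. For $b<a$, the degree-elevation rule
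$$
z^a(1-z)^b=z^{a+1}(1-z)^b+z^a(1-z)^{b+1}
$$
produces terms of the same kind.

Apply this rule repeatedly to the terms of $\Pi$ with $b<0$ and $a\le T$. The result is the degree-$T$ Taylor polynomial of $\Pi$ in $z$, plus an element of $\mathcal P$. Let $\Theta_T$ be the degree-$T$ Taylor polynomial of $\Theta$. Since $B$ has nonnegative coefficients, $\Pi-\Theta_T\in\mathcal P$.

Next apply the rule repeatedly to the terms of $\Pi-\Theta_T$ with $b<a\le T$. What remains is a polynomial in $y$ of degree at most $T$, plus terms with $a>T$. Comparing Taylor expansions shows that the polynomial is $B_T$. Thus $\Pi-\Theta_T-B_T\in\mathcal P$. Since $\|\Theta-\Theta_T\|\to0$, the distance from $(1-z)^\Delta(B-B_T)$ to $\mathcal A_\Delta$ tends to zero.

**Step 3: The entire part.** Expand $A=\sum_iA_iP_i(y)$ and $B_T=\sum_iB_{T,i}P_i(y)$. The $A_i$ decay faster than every exponential, while $\|P_i(z(1-z)/\omega)\|$ grows at most exponentially. So the first series converges absolutely in $\ell^1$.

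Multiplication by $y$ has a nonnegative matrix, so $B_{T,i}\ge0$. Hence the negative part of $A_i+B_{T,i}$ is at most $|A_i|$. It tends to zero as $T\to\infty$, because $A_i+B_{T,i}$ tends to a positive multiple of $F_i\ge0$. By dominated convergence and Lemma 8(iii), the distance from $(1-z)^\Delta(A+B_T)$ to $\mathcal A_\Delta$ tends to zero.

Adding Steps 2 and 3 proves the lemma, since $\mathcal A_\Delta$ is a closed convex cone. ∎

## Appendix D: Dilution and Measure-and-Prepare Conversion of Schur-Transformed States

**Proposition 11 (exponentially accurate conversion).** *For dilution and for measure-and-prepare conversion, there are $\gamma,\delta_0>0$ with the following property. Fix $\delta\in(0,\delta_0]$. For all large $k$ and all $m\ge c(1+\delta)k$, a covariant channel of the allowed type maps $\tau_m(\lambda)$ to within trace distance $e^{-\gamma\delta k}$ of $\tau_k(\mu)$.*

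We start from the channels of Ref. [1] and correct them by a polynomial in $L$. This needs the following estimate, proved in Appendix D.2. Write $\mathrm{Leg}_\ell$ for the Legendre polynomials.

**Lemma 12 (Legendre moments).** *Let $q_\ell(n,p)$ be the mean of $\mathrm{Leg}_\ell(\xi_z)$ under the density proportional to $[1-p(1-\xi_z)/2]^n$ on unit vectors $\xi$. Fix $p$, with either $0<p<1$ and $n\to\infty$, or $p<0$ and $n\to-\infty$. There are $u_1>0$ and holomorphic functions $h_n$ on $|u|<u_1$, real on the real axis and with $h_n(0)=0$, such that*
$$
q_\ell(n,p)=e^{nh_n(u)}\big(1+O(e^{-\Omega(|n|)})\big),\qquad u=\ell(\ell+1)/n^2<u_1 ,
$$
*uniformly in $\ell$. The $h_n$ converge uniformly to a function*
$$
h(u)=-\frac up+\Big(\frac1{3p^3}-\frac1{2p^2}\Big)u^2+O(u^3).
$$

### D.1 Proof of Proposition 11

By Lemma 4, we may take $m=\lceil c(1+\delta)k\rceil$. Implied constants and the constants $\kappa_i$ below depend only on $\lambda,\mu$, unless stated otherwise. The required size of $k$ may depend on $\delta$.

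**Step 1: The required correction.** Let $|\xi\rangle$ denote the spin coherent state in direction $\xi$. Measuring $\tau_m(\lambda)$ with the coherent-state measurement gives an outcome density proportional to $(1+\lambda\xi_z)^m$. Cloning preserves this density [1], since $\langle\xi|CX|\xi\rangle\propto\langle\xi|X|\xi\rangle$. Also,
$$
\tau_k(\mu)\propto\int(1-\mu\xi_z)^{-k-2}\,|\xi\rangle\langle\xi|\,d\xi .\tag{D1}
$$
This follows by radial integration in Wick's formula $S_k(\mu)\propto\int_{\mathbb C^2}e^{-\psi^\dagger\rho_\mu^{-1}\psi}(\psi\psi^\dagger)^{\otimes k}d\psi$.

For dilution, where $c<1$, let $\Psi=C^{k-m}$. For measure-and-prepare conversion, let $\Psi$ apply $C^m$, measure $\xi$, and prepare $|\xi\rangle$ on $k$ qubits. In both cases $\Psi$ begins with $\Omega(k)$ cloning steps.

Comparing outcome densities for dilution, and using Eq. (D1) for the other task, gives
$$
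\tau_k(\mu)^{(\ell)}=r_\ell\,(\Psi\tau_m(\lambda))^{(\ell)},\qquad r_\ell=\frac{q_\ell(n',p')}{q_\ell\big(m,\frac{2\lambda}{1+\lambda}\big)},
$$
whenever the denominator is nonzero. Here $(n',p')$ is $\big(k,\frac{2\mu}{1+\mu}\big)$ for dilution and $\big(-k-2,-\frac{2\mu}{1-\mu}\big)$ for the other task. In both cases $|p'|=2c\lambda/(1+\lambda)$.

By Lemma 12, $r_\ell=e^{kg_k(u)}(1+O(e^{-\Omega(k)}))$ for $u=\ell(\ell+1)/k^2$ in a disc independent of $\delta$. Here $g_k(0)=0$, and $g_k$ converges uniformly to
$$
g(u)=-\frac{\delta}{|p'|(1+\delta)}\,u+\Big(\frac{c^{-1}\mp1}{2p'^2}+O(\delta)\Big)u^2+O(u^3).
$$
The upper sign is for dilution. In both tasks, the quadratic coefficient is positive for small $\delta$.

**Step 2: A positive expansion.** Put $u_0=\kappa_0\delta$ with $\kappa_0$ small, and write
$$
e^{kg_k(u)}=\sum_{n\ge0}f_n(1-u/u_0)^n .
$$
We claim that $f_n>0$ for $n\le n_0=\lfloor\kappa_1\delta k\rfloor$, if $\kappa_1$ is small.

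The sign of $f_n$ is that of the coefficient of $z^n$ in $e^{kG(z)}$, where $G(z)=g_k(u_0-z)-g_k(u_0)=\sum_{j\ge1}b_jz^j$. For small $\delta$ and large $k$, we have $b_1\asymp\delta$ and $b_2\asymp1$, both positive, and $|b_j|\le O(1)^j$. Hence, for $0<r\le r_0=\kappa_2\sqrt\delta$,
$$
\sum_{j\ge3}j^3|b_j|r^j\le b_1r/2 .
$$
In particular $kr_0G'(r_0)\ge2kb_2r_0^2$. So, for small $\kappa_1$, each $1\le n\le n_0$ equals $krG'(r)$ for some $r\le r_0$.

By Cauchy's formula, $f_n$ is a positive multiple of $\int_{-\pi}^\pi e^{H(\phi)}d\phi$, where
$$
H(\phi)=k[G(re^{i\phi})-G(r)]-in\phi .
$$
We have $H(0)=H'(0)=0$, $V:=-H''(0)\asymp n$, and $|H'''|=O(n)$. Since $1-\cos j\phi\le j^2(1-\cos\phi)$,
$$
\operatorname{Re}H(\phi)\le-\tfrac12kb_1r(1-\cos\phi).
$$
Moreover, $kb_1r/n$ is bounded below by a positive constant depending on $\delta$. Rescaling $\phi$ by $V^{-1/2}$ and using dominated convergence gives $\sqrt V\int e^Hd\phi\to\sqrt{2\pi}$ along any sequence with $n\to\infty$ and $n\le n_0$. For bounded $n$, the coefficient of $z^n$ is $(kb_1)^n(1+o(1))/n!$. This proves the claim.

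On the circle $|u-u_0|=eu_0$ we have $|g_k|=O(\delta^2)$. Cauchy's estimate gives $|f_n|\le e^{-n+O(\delta^2k)}$. Thus, for small $\delta$,
$$
\sum_{n>n_0}|f_n|\le e^{-\Omega(\delta k)},\qquad\sum_{n\ge0}f_n=1.\tag{D2}
$$

**Step 3: The channel.** Put $L_0=u_0k^2$. By Lemma 5, a block of $O(1/u_0)$ cloning steps of $\Psi$ remains a channel when composed with $1-L/L_0$. If $\kappa_1$ is small enough, $\Psi$ contains $n_0$ disjoint blocks of this length. Since $L$ commutes with covariant maps, $\Psi(1-L/L_0)^n$ is a channel of the allowed type for each $n\le n_0$. So is the convex combination
$$
\Phi=\frac{\sum_{n\le n_0}f_n\,\Psi\,(1-L/L_0)^n}{\sum_{n\le n_0}f_n}.
$$

**Step 4: The error.** For $\ell(\ell+1)\le L_0$, Eq. (D2) shows that the correction applied by $\Phi$ differs from $r_\ell$ by at most $e^{-\Omega(\delta k)}$. Each component of a state on $\mathcal H_k$ has trace norm at most $\sqrt{k+1}$. So these $\ell$ contribute at most $e^{-\Omega(\delta k)}$ in total.

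For larger $\ell$, use the standard Clebsch–Gordan formula on $\mathcal H_j$,
$$
\big\|(|\xi\rangle\langle\xi|)^{(\ell)}\big\|_2^2=\frac{2\ell+1}{j+1}\prod_{i=1}^\ell\frac{j+1-i}{j+1+i}\le\frac{2\ell+1}{j+1}\,e^{-\ell(\ell+1)/(j+1)} .
$$
By Eq. (D1), both $\tau_m(\lambda)$ and $\tau_k(\mu)$ are mixtures of coherent states. Their components with $\ell(\ell+1)>L_0$ therefore have trace norm at most $e^{-\Omega(\delta k)}$. The same holds for $(\Phi\tau_m)^{(\ell)}=\Phi(\tau_m^{(\ell)})$, since channels contract the trace norm. Summing over $\ell\le k$ proves the proposition. ∎

### D.2 Proof of Lemma 12

Since $|\mathrm{Leg}_\ell|\le1$, restricting the density to a fixed small cap around $\hat z$ changes $q_\ell$ by at most $e^{-\Omega(|n|)}$. By Laplace's integral for Legendre functions, the restricted mean is $W(\ell)/W(0)$, where
$$
W(\ell)=\int_{\rm cap}[1-p(1-\xi_z)/2]^n(\xi_z+i\xi_x)^\ell\,d\xi .
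$$
This function is entire in $\ell$ and invariant under $\ell\mapsto-1-\ell$. It is therefore an entire function of $\ell(\ell+1)$, real on the real axis.

Put $\ell=n\zeta$. At $\zeta=0$ the integrand has a unique maximum on the cap, and this maximum is nondegenerate. For small complex $\zeta$, the critical point continues holomorphically in the coordinates $(\xi_x,\xi_y)$. Shifting the contour through it and applying Laplace's method gives
$$
W(n\zeta)=|n|^{-1}\big(A(\zeta)+o(1)\big)e^{nH(\zeta)},\qquad A(\zeta)\ne0,
$$
uniformly on a small disc. The critical point has the form $\xi=(i\sinh\eta,0,\cosh\eta)$. So $H(\zeta)$ is the critical value of
$$
\ln\big(1+p\sinh^2\tfrac\eta2\big)-\zeta\eta=\frac p4\eta^2+\Big(\frac p{48}-\frac{p^2}{32}\Big)\eta^4+O(\eta^6)-\zeta\eta .
$$
This gives $H(\zeta)=h(\zeta^2)$, with $h$ as stated.

Hence, for large $|n|$, the ratio $W/W(0)$ has no zeros on a fixed disc in the variable $u=\zeta^2+\zeta/n$. Put $h_n=n^{-1}\ln[W/W(0)]$, with $h_n(0)=0$. The real parts converge uniformly to $\operatorname{Re}h$, so $h_n\to h$ uniformly on a smaller disc. Shrinking the disc once more turns the additive error from the cap into the stated relative error. ∎

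## Appendix E: Analysis of the Three-Step Protocol

### E.1 Matching the Schur sampling outcomes

Couple $m\sim p_N^\lambda$ and $k\sim p_M^\mu$ by taking both to be the $U$-quantiles of their distributions, with $U$ uniform on $(0,1)$. Having observed $m$, the protocol draws $k$ from the conditional distribution. It then applies the covariant channel of the allowed type that brings $\tau_m(\lambda)$ closest to $\tau_k(\mu)$. Call the resulting trace distance $d(m,k)$.

The outcomes with $k\ge2$ contribute an error of at most
$$
(N+1)(M+1)\max\,p_M^\mu(k)\,d(m,k),\tag{E1}
$$
where the maximum is over pairs of positive probability with $k\ge2$. By compactness, it suffices to bound this maximum along subsequences on which the maximizing pairs satisfy $m/N\to y$ and $k/M\to x$.

Define the strictly increasing function $Z_\lambda(y)=\operatorname{sgn}(y-\lambda)\sqrt{2I_\lambda(y)}$ on $[0,1]$.

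**Lemma 13 (limits of matched outcomes).** *Every such limit satisfies $y=1$ or $Z_\lambda(y)\ge\sqrt R\,Z_\mu(x)$.*

*Proof.* Let $m'\sim p_N^\lambda$ and $k'\sim p_M^\mu$. A pair of positive probability satisfies $\mathbb P[m'\le m]>\mathbb P[k'<k]$. Suppose that $y<1$ and $Z_\lambda(y)<\sqrt RZ_\mu(x)$.

If $y<\lambda$, Eq. (A1) shows that $\mathbb P[m'\le m]$ decays with exponent $Z_\lambda(y)^2/2$. Since $k\ge2$, the exponent of $\mathbb P[k'<k]$ is $R\min\{Z_\mu(x),0\}^2/2$, which is smaller. This is a contradiction.

If $y\ge\lambda$, then $\mathbb P[m'>m]\ge p_N^\lambda(m+2)$ has exponent at most $Z_\lambda(y)^2/2$. The exponent of $\mathbb P[k'\ge k]$ is $RZ_\mu(x)^2/2$, which is larger. This contradicts $\mathbb P[m'>m]<\mathbb P[k'\ge k]$. ∎

### E.2 Concentration

Here $R<R^*<1$ and $cR<\lambda/\mu<1$. Put
$$
\Gamma_R(x)=Z_\lambda(cRx)-\sqrt R\,Z_\mu(x),\qquad x\in[0,1].
$$
The set in Eq. (2) is $\{x\in[\mu,1]:\Gamma_R(x)>0\}$.

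**Lemma 14 (the sign of $\Gamma_R$).** *We have $0<R_0<R^*$. If $R<R_0$, then $\Gamma_R<0$ on $[0,1]$. If $R_0<R<R^*$, then $\mu<x_R<1$ and $\Gamma_R<0$ on $[0,x_R)$.*

*Proof.* The ratio in Eq. (1) is positive and continuous, and it tends to $1/c$ as $t\to\infty$. Near zero it equals
$$
R^*\Big[1-\frac{(1-\lambda)(\mu-\lambda)}{2\lambda}\,t+O(t^2)\Big].
$$
So $0<R_0<R^*$.

For $\theta\in[0,1]$, Taylor's formula gives
$$
I_\lambda(\theta\lambda)=\int_\theta^1\frac{(t-\theta)\lambda^2}{1-t^2\lambda^2}\,dt\ \ge\ R^*I_\mu(\theta\mu).
$$
The inequality holds because $(1-t^2\mu^2)/(1-t^2\lambda^2)\ge(1-\mu^2)/(1-\lambda^2)>R^*\mu^2/\lambda^2$. Hence, for $x\le\mu$,
$$
Z_\lambda(cRx)\le Z_\lambda(\lambda x/\mu)\le\sqrt{R^*}Z_\mu(x)\le\sqrt RZ_\mu(x).
$$
The first inequality is strict for $x>0$, and the last is strict for $x<\mu$. So $\Gamma_R<0$ on $[0,\mu]$. Clearly $\Gamma_R<0$ also for $\mu<x\le x_0:=\lambda/(cR)$. For $x\ge x_0$, the function $\Gamma_R$ has the sign of
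$$
G(x)=I_\lambda(cRx)-RI_\mu(x).
$$

The functions $I_\lambda$ and $\Lambda_\lambda$ are Legendre conjugates. Suppose $R<R_0$ and $x>x_0$. Choose $t>0$ with $\Lambda_\lambda'(t)=cRx$. Then
$$
I_\lambda(cRx)=cRxt-\Lambda_\lambda(t)<R\,[ctx-\Lambda_\mu(ct)]\le RI_\mu(x),
$$
so $\Gamma_R(x)<0$.

Suppose instead that $R>R_0$. Choose $t>0$ with $\Lambda_\lambda(t)<R\Lambda_\mu(ct)$, and put $x=\Lambda_\mu'(ct)\in(\mu,1)$. Then
$$
0<RI_\mu(x)<cRxt-\Lambda_\lambda(t)\le I_\lambda(cRx).
$$
Since $\Lambda_\lambda(t)\ge\lambda t$, this also forces $cRx>\lambda$. Thus $G(x)>0$ and $x_0<x_R<1$.

It remains to exclude a zero $x_1\in(x_0,x_R)$ of $G$. Such a zero would be a local maximum, so $G'(x_1)=0$. The sign of $G''$ is that of $c^2R-1-c^2R(1-R)x^2$, which decreases in $x$. So $G$ is convex on $[x_0,x_1]$ or concave on $[x_1,1]$. The first case contradicts $G(x_0)<0$. The second contradicts the fact that $G$ is positive somewhere beyond $x_R$. ∎

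Now consider a limit $(y,x)$ with $\Gamma_R(x)<0$. Lemma 13 gives $y>cRx$. So $m\to\infty$, and eventually $m\ge c'k$ for some $c'>c$. By Proposition 6, $d(m,k)=0$ for large $N$.

If $R<R_0$, this covers every limit, so the bound (E1) is zero for large $N$. If $R_0<R<R^*$, the only other limits have $x\ge x_R$, and then $p_M^\mu(k)\le e^{-NE(R)+o(N)}$.

The outcome $k=0$ has no error. For $k=1$, we modify the protocol as follows. Fix $\mu'\in(\mu,1)$. By Proposition 6, there is $m_1$ with $\tau_m(\lambda)\to\rho_{\mu'}$ for all $m\ge m_1$. Output $\rho_{\mu'}$ if $m\ge m_1$, and $\mathbb I/2$ otherwise. Since $\Gamma_R(0)<0$, Eq. (A1) gives $\mathbb P[m<m_1]=o(p_M^\mu(1))$. Conditioned on $k=1$, the averaged output therefore has purity level $\mu'-o(1)>\mu$. Depolarizing it gives exactly $\rho_\mu$.

Thus $\varepsilon_N(R)=0$ for large $N$ when $R<R_0$, and $\varepsilon_N(R)\le e^{-NE(R)+o(N)}$ when $R_0<R<R^*$.

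### E.3 Rates near the optimum

For any of the four tasks, the function
$$
\Sigma_R(x)=Z_\lambda^{-1}\big(\sqrt RZ_\mu(x)\big)-cRx
$$
is smooth near $(R,x)=(R^*,\mu)$ and vanishes there. Since $Z_\lambda'(\lambda)=(1-\lambda^2)^{-1/2}$, its derivatives at that point are
$$
\partial_x\Sigma=-\frac\lambda\mu(1-\sqrt\vartheta)<0,\qquad\partial_R\Sigma=-\frac\lambda{R^*}.
$$
Near this point, and for $x\ge\mu$, the condition in Eq. (2) is $\Sigma_R(x)<0$. So, for $R$ slightly below $R^*$, the number $x_R$ is the unique nearby zero of $\Sigma_R$, and
$$
x_R-\mu\sim\frac{\mu\,(R^*-R)}{R^*(1-\sqrt\vartheta)} .
$$
Together with $I_\mu(x)\sim(x-\mu)^2/[2(1-\mu^2)]$, this proves Theorem 2(c).

Now consider dilution or measure-and-prepare conversion, with $R$ close to $R^*$. The outcomes $k\le1$, and all limits with $I_\mu(x)\ge I_\mu(x_R)$, contribute at most $e^{-NE(R)+o(N)}$.

Every other limit has $x<x_R$, with $x$ close to $\mu$. Lemma 13 gives
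$$
y-cRx\ge\Sigma_R(x)\ge\kappa(x_R-x),
$$
where $\kappa>0$ does not depend on $R$. Here $cRx<1$, because $cRx$ is close to $\lambda$. So Proposition 11 applies with $\delta=\kappa(x_R-x)\le\delta_0$. The exponent of $p_M^\mu(k)\,d(m,k)$ is then at least
$$
R\,\big[I_\mu(x)+\gamma\kappa x\,(x_R-x)\big].
$$
Since $I_\mu'(x_R)\to0$ as $R\uparrow R^*$, we may assume that $I_\mu'(x_R)\le\gamma\kappa x$ for all these $x$. By convexity of $I_\mu$, the last display is at least $RI_\mu(x_R)=E(R)$.

Thus $\varepsilon_N(R)\le e^{-NE(R)+o(N)}$ on an interval $R_c<R<R^*$.

## Appendix F: Upper Bounding the Exponent Using RLD Fisher Information

Let $\sigma$ be a full-rank state on $\mathcal H_k$ that commutes with $J_z$. Write $\sigma_j$ for its weight at $J_z=k/2-j$, and put $X=[J_-,\sigma]$. Define
$$
\mathcal F_+(\sigma)=\operatorname{Tr}X^\dagger\sigma^{-1}X=\sum_{j<k}(j+1)(k-j)\frac{(\sigma_j-\sigma_{j+1})^2}{\sigma_{j+1}} .
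$$
Let $\mathcal F_-(\sigma)=\operatorname{Tr}X\sigma^{-1}X^\dagger$, which is the same sum with denominator $\sigma_j$. Up to normalization, these are the two RLD eigenvalues used in Ref. [1].

For any operator $X$, the quantity $\operatorname{Tr}X^\dagger\sigma^{-1}X$ cannot increase when a channel is applied to both $X$ and $\sigma$ [15]. So $\mathcal F_\pm$ cannot increase under covariant channels. Such channels between symmetric subspaces preserve full rank, because they map the identity to a multiple of the identity.

**Lemma 15 (converse for one pair of spins).** *Let $m,k\to\infty$. Suppose that covariant channels map $\tau_m(\lambda)$ to within $o(1)$ of the Schur-transformed target on $\mathcal H_k$, for concentration, dilution or wrong-way conversion. Then $\liminf m/k\ge c$.*

*Proof.* Summing geometric series gives $\mathcal F_\pm(\tau_m(\lambda))/m\to2\lambda/(1\mp\lambda)$. Suppose the outputs $\sigma$ approach $\tau_k(\mu)$. For each fixed $j$, the weight $\sigma_j$ then has the same positive limit as the corresponding target weight. Fatou's lemma gives
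$$
\liminf\mathcal F_\pm(\sigma)/k\ge2\mu/(1\mp\mu).
$$
Use monotonicity of $\mathcal F_+$ for concentration, and of $\mathcal F_-$ for dilution. Reversing the target interchanges $\mathcal F_+$ and $\mathcal F_-$. For wrong-way conversion we thus have $\liminf\mathcal F_-(\sigma)/k\ge2\mu/(1-\mu)$, and we use monotonicity of $\mathcal F_-$. ∎

*Proof of the upper bound in Theorem 2(a).* Let $x$ belong to the set in Eq. (2), and choose admissible outcomes $k=xM+O(1)$. If $cRx>1$, put $y=1$. Otherwise, choose $y\in(\lambda,cRx)$ with $I_\lambda(y)>RI_\mu(x)$. In both cases $y<cRx$, and Eq. (A1) gives
$$
\mathbb P[m>yN]=o\big(p_M^\mu(k)\big).
$$

Compose an optimal covariant protocol with inverse Schur sampling at the input and Schur sampling at the output, and keep the outcome $k$. This gives covariant CP maps $T_m$ from $\mathcal H_m$ to $\mathcal H_k$, none of which increases the trace, with
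$$
\Big\|\sum_mp_N^\lambda(m)\,T_m\tau_m(\lambda)-p_M^\mu(k)\,\tau_k(\mu)\Big\|_1\le2\varepsilon_N(R).
$$
For wrong-way conversion, the target is reversed here.

Suppose that $\varepsilon_N(R)=o(p_M^\mu(k))$ along a subsequence. Drop the terms with $m>yN$ and normalize. By Lemma 4, every remaining $\tau_m(\lambda)$ can be obtained exactly from $\tau_{\lfloor yN\rfloor}(\lambda)$. Hence a single covariant channel maps $\tau_{\lfloor yN\rfloor}(\lambda)$ to within $o(1)$ of the target. This contradicts Lemma 15, since $\lfloor yN\rfloor/k\to y/(Rx)<c$.

Therefore $\varepsilon_N(R)=\Omega(p_M^\mu(k))\ge e^{-NRI_\mu(x)-o(N)}$. Taking the infimum over $x$ proves the bound. ∎

*Completion of Theorems 1 and 2.* The upper bound matches the achievability results of Appendix E, which proves Theorem 2(b). The error $\varepsilon_N(R)$ is nondecreasing in $R$, since outputs can be discarded. Also $E(R)>0$ on $(R_c,R^*)$. So the exponent is positive at every $R<R^*$, which completes Theorem 2(a).

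For concentration, Lemma 14 gives $0<R_0<R^*$, and Appendix E.2 gives zero error below $R_0$. For $R_0<R<R^*$ we have $E(R)<\infty$, so $\varepsilon_N(R)>0$ for all large $N$. Monotonicity extends this to every $R>R_0$, which proves Theorem 1. ∎
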